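# The gradient descent akin method with constant momentum: counterexamples and sharp worst-case complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accelerated gradient descent akin method (GDAM) of Chen, Bletzinger, Gauger and Ye, run with constant momentum $m$, a fixed step length and no restarts. The problems have a coercive objective, one constraint, Hessians bounded by $L$, gradients of norm at least $1$ on the feasible set, and initial optimality gap at most $\Delta$. Suppose that the weight $\zeta$ is close to $1$ and $L\Delta$ exceeds an absolute constant. We prove that, at the best step length, the worst-case number of iterations needed to reach the constraint boundary has exact order $L\Delta/((1-m)(1-\zeta))$. Momentum therefore cannot improve the order $1/(1-\zeta)$, and momentum close to $1$ makes the worst case worse. The main ingredient is an instability caused by normalization. For $m$ and $\zeta$ close to $1$, the method can stay away from the solution forever, with arbitrarily short steps, on a smooth problem in $\mathbb R^3$ with a linear constraint and an objective Hessian arbitrarily close to the identity.

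**AMS classification:** 65K05; 90C25; 90C30; 90C60

## 1. Introduction

In this paper, we determine the worst-case cost of adding momentum to a first-order method for the problem

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le 0,\qquad x\in\mathbb R^n. \tag{SCOP}$$

Let $\Omega$ be the feasible set. The gradient descent akin method [1, 2] uses the direction

$$\mathbf s_\zeta=-\frac{\nabla f}{|\nabla f|}-\zeta\frac{\nabla g}{|\nabla g|},\qquad d=\frac{\mathbf s_\zeta}{|\mathbf s_\zeta|},\qquad \zeta\in[0,1).$$

Its accelerated implementation [1, Algorithm 2] has a step length $\beta>0$ and a Nesterov momentum $m\in[0,1)$. Starting from $y_0\in\Omega$, it computes

$$x_k=y_k+\beta\, d(y_k),\qquad y_{k+1}=x_k+m(x_k-x_{k-1}),\qquad x_{-1}:=x_0. \tag{AGDAM}$$

The choice $m=0$ gives the vanilla implementation. We write $k^\sharp\le\infty$ for the first $k$ with $y_k\notin\Omega$.

Let $\mathcal P_L$ be the class of problems that satisfy the following quantitative form of the assumptions in [1]:

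- (A1) $f$ is coercive;
- (A2) $|\nabla f|\ge1$ on $\Omega$;
- (A3) $|\nabla g|\ge1$ on $\Omega$;
- (A4) $f,g\in C^2(\mathbb R^n)$, and their Hessians have operator norm at most $L$.

The *gap* of $y_0$ is $f(y_0)-\min_\Omega f$. Throughout, we use

$$\omega=\sqrt{1-\zeta^2},\qquad \tau=1-m,\qquad A=\beta/\tau^2 .$$

### 1.1 Main contributions

For given $L,\Delta,\zeta,m$, let $T(\beta)$ be the supremum of $k^\sharp$ over all problems in $\mathcal P_L$ and all $y_0\in\Omega$ with gap at most $\Delta$.

**Theorem 1.1.** *There are absolute constants $\zeta_0<1$ and $C\ge1$ such that, for all $\zeta\in[\zeta_0,1)$, $m\in[0,1)$ and $L\Delta\ge C$:*

*(i) $T(\beta)=\infty$ for every $\beta\ge C(1-m)^2\omega/L$;*

*(ii)*
$$\frac{1}{4C}\,\frac{L\Delta}{(1-m)(1-\zeta^2)}\ \le\ \inf_{\beta>0}T(\beta)\ \le\ \frac{10\,L\Delta}{(1-m)(1-\zeta^2)}.$$

*Both statements remain true if only problems with $n\le3$, convex $f$ and affine $g$ are allowed.*

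The theorem rests on three results.

1. If $\beta\le(1-m)^2\omega/(3L)$, the method reaches the boundary. Unless it starts within $2A$ of the boundary, it also produces a point near the boundary with normalized KKT residual below $2\omega$ (Theorem 5.1).
2. For $m$ and $\zeta$ close to $1$, this step restriction is necessary up to a constant, even when the objective is strongly convex with condition number arbitrarily close to $1$. The constants depend on the condition number (Theorem 7.2).
3. On one fixed smooth convex problem, $f(y_k)\to+\infty$ whenever $\zeta$ is close to $1$, $\beta$ is small and $\beta/(1-m)^2$ is large (Theorem 7.3).

In our lower bounds, both $x_k$ and $y_k$ are strictly feasible throughout the iterations counted. The backtracking rule of [1], which shortens the step after a constraint violation, therefore does not affect them.

### 1.2 Organization of paper

Section 2 discusses related works. Section 3 derives an exact continuous interpolation of the iterates, and Section 4 gives two elementary examples. The upper bound is proved in Section 5. Section 6 establishes the instability, which Section 7 turns into counterexamples. We prove Theorem 1.1 in Section 8 and discuss its limits in Section 9.

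## 2. Related works

### 2.1 Gradient descent akin method

The theory in [1, 2] concerns the flow $\dot x=\mathbf s_\zeta(x)$. This flow stays bounded and reaches $\partial\Omega$ in time $O(1/(1-\zeta))$. At that point the residual

$$\epsilon(x)=\left|\frac{\nabla f(x)}{|\nabla f(x)|}+\frac{\nabla g(x)}{|\nabla g(x)|}\right|$$

is at most $\sqrt{2(1-\zeta)}$. The quadratic programming and sensor network experiments of [1] use momentum, for which no guarantee is given. We know of no earlier worst-case analysis of (AGDAM).

### 2.2 Counterexamples for momentum methods

Lessard, Recht and Packard [3] showed that the heavy-ball method can cycle on a strongly convex function. Goujaud, Taylor and Dieuleveut [4] used rotating planar cycles to rule out its acceleration, and theirs is the closest precedent for our construction. Hernanz [5] gives a cycle that starts from rest. These works use unnormalized gradients. The mechanism here comes from normalization, and it persists for arbitrarily short steps and condition numbers arbitrarily close to $1$.

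Normalized steps are known to cause oscillations on the scale of the step; see, for example, [6]. Our oscillations have radius of order $\beta/(1-m)^2$.

### 2.3 Dynamical systems approaches

Attouch and Garrigos [7] proved convergence of bounded trajectories of an inertial multiobjective flow, for convex objectives and large friction. Their energy is a continuous counterpart of the quantity $f(\hat x_k)$ in Section 5. The auxiliary sequence $\hat x_k$ is standard in heavy-ball analysis [8]. Section 6 uses classical averaging [9], with all estimates proved directly. Position-dependent forces that do net work around closed loops are known in mechanics as curl forces [10].

## 3. Deriving a dynamical system for the iterates

For convenience, let $d$ be any unit vector wherever a gradient vanishes, and continue (AGDAM) for all $k$. Put

$$d_k=d(y_k),\qquad v_k=\frac{x_k-x_{k-1}}{\tau A},\qquad \hat x_k=x_k+mAv_k.$$

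Then $v_0=0$, and substitution gives

$$v_k=mv_{k-1}+\tau d_k,\qquad \hat x_k=\hat x_{k-1}+\tau A\,d_k,\qquad y_{k+1}=\hat x_k-m^2Av_k. \tag{1}$$

Hence $|v_k|\le1$ and

$$y_{k+1}=x_0+\beta\sum_{j=1}^k\frac{1-m^{k-j+2}}{1-m}\,d_j. \tag{2}$$

**Lemma 3.1 (Interpolation).** *Let $m\ge1/2$, $\Lambda=-\log m$, $\gamma=\sqrt{\tau\Lambda/\beta}$ and $t_*=\Lambda/\gamma$. Then $A/2\le\gamma^{-2}\le A$ and $\beta\le t_*^2\le2\beta$. Let $x(t)$ be the $C^1$ curve with $x(0)=x_0$, $\dot x(0)=0$ and*

$$\ddot x+\gamma\dot x=d_k\quad\text{on } I_k=[(k-1)t_*,kt_*],\qquad k\ge1. \tag{3}$$

*Then $|\dot x(t)|\le\min\{t,1/\gamma\}$, and every orthogonal projection $P$ satisfies*

$$|P(y_k-x(t))|\le3t_*\big(|P\dot x(t)|+2t_*\big),\qquad t\in I_k. \tag{4}$$

*Proof.* The parameter bounds follow from $\tau\le\Lambda\le\tau/m$. Integrating (3) gives the speed bound, so $|\ddot x|\le2$.

Since $e^{-\gamma t_*}=m$ and $t_*/\gamma=\tau A$, comparison with (1) shows that $\gamma\dot x=v_k$ and $x+\dot x/\gamma=\hat x_k$ at time $kt_*$. Thus

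$$y_{k+1}-x(kt_*)=\gamma(\gamma^{-2}-m^2A)\,\dot x(kt_*).$$

The coefficient lies in $[0,2t_*]$, because $mA\le\gamma^{-2}\le A$. The velocity varies by at most $2t_*$ on each $I_k$, and (4) follows. ∎

All our examples have variables $x=(w,z)$ and the constraint $g=1-z$. We call $w$ the horizontal part and $z$ the height. Suppose $\nabla_wf\ne0$ and $\partial_zf>0$. Put $\mathbf n=\nabla_wf/|\nabla_wf|$ and $\tan\phi=|\nabla_wf|/\partial_zf$ with $0<\phi<\pi/2$. Then $\mathbf s_\zeta=(-\mathbf n\sin\phi,\ \zeta-\cos\phi)$, so

$$d=\frac{(-\mathbf n,\ \Gamma)}{\sqrt{1+\Gamma^2}},\qquad \Gamma=\tan\frac\phi2-\frac{1-\zeta}{\sin\phi}. \tag{5}$$

The horizontal part of $d$ is within $|\Gamma|$ of $-\mathbf n$. The function $\Gamma$ increases with $\phi$ and vanishes when $\tan\phi=\nu:=\omega/\zeta$.

## 4. Illustrative examples and intuition

Let $S$ be the convolution of $|t|$ with a smooth even probability density that is at most $1$ and is supported in $1/4\le|t|\le1$. Then $0\le S''\le2$, $S(t)=|t|$ for $|t|\ge1$, and $S$ is constant on $[-1/4,1/4]$.

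Put $\Psi(t)=(S(t)+t)/2$. This function is convex and nonnegative, vanishes for $t\le-1$, and equals $t$ for $t\ge1$. Its derivative is $1/2$ on $[-1/4,1/4]$.

In this section $\zeta\ge3/4$, so $\nu\le\min\{1,2\omega\}$. The momentum $m\in[0,1)$ is arbitrary.

### 4.1 The behavior of the method with short steps

**Lemma 4.1.** *For $\Delta\ge4$, there are a convex problem in $\mathcal P_2$ and a start with gap at most $\Delta$ for which $k^\sharp\ge\tau\Delta/(4\beta\omega)$.*

*Proof.* In $\mathbb R^2$, take $f=S(z)+\nu^2S(w/\nu)$ and $y_0=((\Delta-1)/\nu,\,2)$. By (5), $d=(-1,0)$ when $w\ge\nu$ and $z=2$. By (2), $|y_k-y_0|\le k\beta/\tau$. The iterates therefore keep height $2$ while $k\beta/\tau\le(\Delta-2)/\nu$. The right-hand side is at least $\Delta/(4\omega)$. ∎

### 4.2 The behavior of the method with long steps

**Lemma 4.2.** *If $\beta\ge24\omega$, there are a convex problem in $\mathcal P_4$ and a start with gap at most $4$ for which $k^\sharp=\infty$.*

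*Proof.* Let $\xi_1=1/2$ if $m\le1/2$, and $\xi_1=1/10$ otherwise. With $\mathbf e=(\xi_1,-\sqrt{1-\xi_1^2})$, take

$$f=S(z)+\nu^2S(w_1/\nu)+\nu^2\Psi\big(1-\langle\mathbf e,w\rangle/\nu\big)+\Psi(-w_2-\beta-1),\qquad y_0=(0,0,2).$$

This problem lies in $\mathcal P_4$, and $f(y_0)\le4$. By (5), $d_0=(\mathbf e,0)$.

Consider the points $(\beta\xi,-\beta\sqrt{1-\xi_1^2},2)$. The value $\xi=\xi_1$ gives $y_1$. Since $\beta\ge12\nu$, such a point has $d=(-\operatorname{sgn}\xi,0,0)$ provided that

$$|\xi|\ge1/10,\qquad \xi_1\xi+1-\xi_1^2\ge1/6. \tag{6}$$

We insert a periodic pattern for $\operatorname{sgn}\xi_k$ into (2). It suffices to check that the resulting values $\xi_k$ have those signs and satisfy (6).

For $m\le1/2$, the pattern $(+,-)$ gives

$$\xi_{2j+1}=\tfrac12+\Xi_j,\qquad \xi_{2j+2}=-\tfrac12-m+m\,\Xi_j,\qquad \Xi_j=-m^2\frac{1-m^{2j}}{1-m^2}\in[-\tfrac13,0].$$

These values lie in $[1/6,1/2]$ and $[-7/6,-1/2]$, respectively.

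For $m>1/2$, the pattern $(+,-,-,+)$ gives $\xi_{4j+i}=\xi_i+m^{i-1}\Xi_j$ for $1\le i\le4$, where now

$$(\xi_2,\xi_3,\xi_4)=(\xi_1-1-m,\ \xi_1-m^2,\ \xi_1+1+m-m^3),\qquad \Xi_j=m^2\frac{1-m^{4j}}{1+m^2}.$$

Thus $\xi_{4j+1}\ge1/10$, $\xi_{4j+2}\le-9/10$, $\xi_{4j+4}\ge1$, and

$$\xi_{4j+3}\le\frac1{10}-\frac{m^2}{1+m^2}\le-\frac1{10}.$$

All values exceed $-2$. In both cases (6) holds, so every iterate has height $2$. ∎

### 4.3 Intuition for the remaining range

These examples leave room for acceleration. If $\beta\approx\omega$ were allowed for every $m$, Lemma 4.1 would permit a speed-up by the factor $1/(1-m)$.

Informally, (3) and (5) say that the horizontal motion near the central path obeys $\ddot w+\gamma\dot w=-\nabla h/|\nabla h|$, where $h$ is a horizontal section of $f$. For a positive definite quadratic $h=\frac12\langle w,Mw\rangle$, this equation dissipates the energy $\frac12\langle\dot w,M\dot w\rangle+|Mw|$. A counterexample therefore needs another shape.

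We give the circular level sets small asymmetric teeth. The gradient does no work around a circle, but the normalized gradient now does a little. This work balances the friction at a radius of order $\gamma^{-2}\approx A$. If that radius is much larger than $\omega$, then $\Gamma>0$ near the boundary, and the iterates are pushed away from it.

## 5. An upper bound on the number of iterations

**Theorem 5.1.** *Consider a problem in $\mathcal P_L$ and a start $y_0\in\Omega$ with gap at most $\Delta$. Let $\zeta,m\in[0,1)$ and $LA\le\omega/3$. Then*

$$k^\sharp\le\frac{2\tau\Delta}{\beta\omega}+\frac4\tau .$$

*If moreover $\operatorname{dist}(y_0,\partial\Omega)\ge2A$, then some $j<k^\sharp$ satisfies $\operatorname{dist}(y_j,\partial\Omega)<2A$ and $\epsilon(y_j)<2\omega$.*

*Proof.* Let $\theta$ be the angle between the two gradients. The identity

$$(1+\zeta\cos\theta)^2-\omega^2|\mathbf s_\zeta|^2=\zeta^2(\zeta+\cos\theta)^2$$

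and (A2) give $\langle\nabla f,d\rangle\le-\omega$ on $\Omega$. In particular, $f(x_0)\le f(y_0)$.

By (1), the segment $[\hat x_{k-1},\hat x_k]$ lies within $(m^2+\tau)A\le A$ of $y_k$. For $\varphi\in\{f,g\}$, therefore,

$$\varphi(\hat x_k)\le\varphi(\hat x_{k-1})+\tau A\big(\langle\nabla\varphi(y_k),d_k\rangle+LA\big). \tag{7}$$

Also $x_k=mx_{k-1}+\tau\hat x_k$ and $y_{k+1}=mx_k+\tau\hat x_k$. Each combines two points at distance at most $A$, so (A4) gives

$$\begin{aligned}\varphi(x_k)&\le m\varphi(x_{k-1})+\tau\varphi(\hat x_k)+\tfrac12\tau LA^2,\\ \varphi(y_{k+1})&\le m\varphi(x_k)+\tau\varphi(\hat x_k)+\tfrac12\tau LA^2.\end{aligned}\tag{8}$$

Put $D=\tau A\omega/2$. For $k<k^\sharp$, (7) yields $f(\hat x_k)\le f(x_0)-kD$. The last term in (8) is at most $D/2$, so induction gives

$$f(x_k),\ f(y_{k+1})\le f(x_0)-(k-2/\tau)D.$$

If $y_{k+1}$ is feasible, this forces $k\le\Delta/D+2/\tau$. The bound on $k^\sharp$ follows.

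If $g(\hat x_j)\le-LA^2/2$ for every $j<k^\sharp$, then (8) gives $g(y_{k^\sharp})\le0$, a contradiction. Let $j<k^\sharp$ be the first index with $g(\hat x_j)>-LA^2/2$, and put $G=|\nabla g(y_j)|\ge1$. Since $|\hat x_j-y_j|\le A$, we have $g(y_j)>-GA-LA^2$. Hence

$$g\big(y_j+2A\nabla g(y_j)/G\big)>GA-3LA^2\ge0.$$

So $\operatorname{dist}(y_j,\partial\Omega)<2A$, and consequently $j\ge1$. As $g(\hat x_j)>g(\hat x_{j-1})$, (7) gives $\langle\nabla g(y_j),d_j\rangle>-\omega/3$.

Suppose $\epsilon=\epsilon(y_j)\ge2\omega$. Then $1-\zeta\le\epsilon^2/4$, and

$$\langle\nabla g(y_j),d_j\rangle=G\,\frac{1-\zeta-\epsilon^2/2}{\sqrt{(1-\zeta)^2+\zeta\epsilon^2}}\le-\frac\epsilon4\le-\frac\omega2 .$$

This contradiction completes the proof. ∎

## 6. Sustained rotation under a normalized gradient

### 6.1 Construction and basic results

Fix $\kappa\in(0,1/20]$, and let $N$ be a large integer. In polar coordinates $(r,\vartheta)$ on $\mathbb R^2$, define

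$$\psi(\vartheta)=\frac{\kappa}{N^2}\Big(\sin N\vartheta+\frac12\sin2N\vartheta\Big),\qquad \rho_N=re^{\psi(\vartheta)},\qquad \mathbf n_N=\frac{\nabla\rho_N}{|\nabla\rho_N|}.$$

We have $|\psi''|\le3\kappa$. Away from the origin, the Hessian of $\rho_N$ has eigenvalues $0$ and $e^\psi(1+\psi''+\psi'^2)/r>0$. By continuity, $\rho_N$ is convex on $\mathbb R^2$.

Let $R=(1+\psi'^2)^{-1/2}$, and let $\bar R=1-O(N^{-2})$ be its mean. Then

$$-\mathbf n_N=-R\,\mathbf e_r-\psi'R\,\mathbf e_\vartheta=\bar R\big(-(1+a)\,\mathbf e_r+(\sigma+b)\,\mathbf e_\vartheta\big).$$

Here $\sigma$ is a constant, and $a=O(N^{-2})$ and $b=O(N^{-1})$ are $2\pi/N$-periodic functions of $\vartheta$ with mean zero.

Now $-\psi'R=-\psi'+\frac12\psi'^3+O(N^{-5})$, and $(\cos t+\cos2t)^3$ has mean $3/4$. The mean tangential force is therefore positive for large $N$:

$$\sigma=\tfrac38\kappa^3N^{-3}+O(N^{-5}). \tag{9}$$

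We study curves with Lipschitz derivative that satisfy, almost everywhere,

$$|\ddot w+\gamma\dot w+\mathbf n_N(w)|\le N^{-4}. \tag{10}$$

Introduce $X=(p,q,\mu)$ by

$$p=\frac{\dot r}{\sqrt{\bar Rr}},\qquad q=\frac{r\dot\vartheta}{\sqrt{\bar Rr}},\qquad \mu=\gamma\sqrt{r/\bar R}.$$

While $q>0$, we may use $\vartheta$ as the independent variable. The polar form of (10) becomes

$$q\,\frac{dX}{d\vartheta}=F(X)+\big(-a+O(N^{-4}),\ \sigma+b+O(N^{-4}),\ 0\big), \tag{11}$$

where

$$F=\Big(q^2-\tfrac12p^2-1-\mu p,\ \ -\tfrac32pq-\mu q,\ \ \tfrac12\mu p\Big).$$

### 6.2 An averaging estimate

The oscillating terms in (11) are much larger than $\sigma$. The next lemma shows that their long-run effect is smaller.

**Lemma 6.1.** *Let $K\subset\{q>0\}$ be compact, and let $G$ be smooth on $\{q>0\}$. If a solution of (11) stays in $K$ on a $\vartheta$-interval of length $\Theta$, then on that interval*

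$$\Big|\int a\,G(X)\,d\vartheta\Big|+\Big|\int b\,G(X)\,d\vartheta\Big|=O(N^{-2}+N^{-4}\Theta).$$

*The constant depends only on $\kappa$, $K$ and $G$.*

*Proof.* Put $\mathcal DG=\langle F,\nabla G\rangle/q$. By (11),

$$\frac{d}{d\vartheta}G(X)=\mathcal DG+b\,\frac{\partial_qG}{q}+O(N^{-2}).$$

For a $2\pi/N$-periodic function $\varphi$ with mean zero, let $\varphi_1$ and $\varphi_2$ be its successive primitives with mean zero. Each primitive gains a factor $O(1/N)$ in the supremum norm.

If $\varphi=O(N^{-2})$, two integrations by parts give

$$\int\varphi G=[\varphi_1G]-[\varphi_2\mathcal DG]+O(N^{-4}\Theta)=O(N^{-3}+N^{-4}\Theta). \tag{12}$$

This covers $\varphi=a$. For $b$, one integration by parts gives

$$\int bG=[b_1G]-\int b_1\mathcal DG-\int b_1b\,\frac{\partial_qG}{q}+O(N^{-4}\Theta).$$

Both $b_1$ and $b_1b=(b_1^2/2)'$ have mean zero and are $O(N^{-2})$. Thus (12) applies to the two remaining integrals. ∎

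### 6.3 A trapping region

Write $E=|w|+\frac12|\dot w|^2$ for the energy and $\ell=w\wedge\dot w=w_1\dot w_2-w_2\dot w_1$ for the angular momentum.

**Proposition 6.2.** *For each $J>0$ there are $c_1,C_1,N_0>0$, depending only on $\kappa$ and $J$, with the following property. Let $N\ge N_0$ and $\gamma>0$. Let $w:[t_1,\infty)\to\mathbb R^2$ have a Lipschitz derivative, and suppose that at time $t_1$*

$$\ell>0,\qquad E\le J\ell^{2/3},\qquad \gamma^2E\le c_1.$$

*Put $r_-=C_1^{-1}\min\{|w(t_1)|,\gamma^{-2}N^{-6}\}$ and $r_+=C_1\max\{|w(t_1)|,\gamma^{-2}N^{-6}\}$. Suppose that (10) holds on every interval $[t_1,t]$ throughout which*

$$r_-\le|w|\le r_+,\qquad |\dot w|^2\le C_1|w|. \tag{13}$$

*Then (13) holds for all $t\ge t_1$.*

*Proof.* Define

$$H=1+\tfrac12(p^2+q^2),\qquad V=\log H-\tfrac23\log q,\qquad \lambda=\mu q^{1/3}.$$

The function $V$ measures the distance from circular motion, and $\lambda$ measures the size of the orbit.

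For large $N$ we have $e^V\le2E/\ell^{2/3}$ and $\mu^2\le2\gamma^2E$. Choose $V_1>\log(2J)$ that also exceeds the maximum of $V$ on $\{H\le3q\}$, which is a compact disc in $\{q>0\}$. The set

$$K=\{q>0,\ V\le V_1+3,\ 0\le\mu\le1\}$$

is compact. All constants below depend only on $\kappa$ and $J$.

*Step 1: averaged derivatives.* Let $\mathcal L=\langle F,\nabla\rangle+\sigma\partial_q$. From

$$\mathcal LH=-pH-\mu(p^2+q^2)+\sigma q,\qquad \mathcal L\log q=-\tfrac32p-\mu+\sigma/q,$$

we obtain on $K\cap\{\mu>0\}$

$$\begin{aligned}
\mathcal LV&=-\frac{2\mu}{3H}(p^2+q^2-1)+\sigma\Big(\frac qH-\frac2{3q}\Big),\\
\mathcal L\frac{\mu p}{H}&=\frac{\mu}{H}(p^2+q^2-1)+O(\mu^2+\mu\sigma),\\
\mathcal L\frac pq&=\frac{p^2+q^2-1}{q}-\frac{\sigma p}{q^2},\\
\mathcal L\log\lambda&=\frac13\Big(\frac\sigma q-\mu\Big).
\end{aligned}$$

Set

$$U=V+\frac{2\mu p}{3H}-\frac{\sigma p}{3q}+M\lambda .$$

The terms of first order in $\mu$ cancel, leaving

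$$\mathcal LU=\sigma\Big(\frac qH-\frac{1+p^2+q^2}{3q}\Big)+O(\mu^2+\sigma^2)+\frac M3\big(\sigma\mu q^{-2/3}-\mu^2q^{1/3}\big).$$

The implied constant does not depend on $M$. Fix $M$ so large that the term $-M\mu^2q^{1/3}/3$ absorbs $O(\mu^2)$ with $\mu^2$ to spare. The mixed term is at most $\mu^2+O(\sigma^2)$. Therefore

$$\mathcal LU\le\sigma\Big(\frac qH-\frac H{3q}\Big)+O(\sigma^2).$$

Where $V\ge V_1$ we have $H>3q$, so the bracket is at most $-2/3$. Together with the formula for $\mathcal L\log\lambda$, this gives constants $c_2,C_2>0$ such that, for large $N$,

$$\begin{aligned}
\mathcal LU&\le-c_2\sigma&&\text{if } V\ge V_1,\\
\mathcal L\log\lambda&\le-c_2\sigma&&\text{if }\lambda\ge C_2\sigma,\\
\mathcal L(-\log\lambda)&\le-c_2\sigma&&\text{if }\lambda\le\sigma/C_2.
\end{aligned}\tag{14}$$

*Step 2: actual increments.* Let $W$ be $U$, $\log\lambda$ or $-\log\lambda$. By (11),

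$$\frac{d}{d\vartheta}W(X)=\frac{\mathcal LW-a\,\partial_pW+b\,\partial_qW}{q}+O(N^{-4}).$$

The derivatives $\partial_pW$ and $\partial_qW$ are smooth on $\{q>0\}$ and affine in $\sigma$. Hence Lemma 6.1 applies with constants independent of $N$.

Consider an interval of angular length $\Theta$ on which $X\in K$ and $\mathcal LW\le-c_2\sigma$. By (9), the increment of $W$ over it is at most

$$O(N^{-2})+\Big(O(N^{-4})-\frac{c_2\sigma}{\max_Kq}\Big)\Theta\ \le\ \frac12 \tag{15}$$

for large $N$, whatever the value of $\Theta$.

*Step 3: trapping.* Put $\lambda_-=\min\{\lambda(t_1),\sigma/C_2\}$, $\lambda_+=\max\{\lambda(t_1),C_2\sigma\}$ and

$$Q=\{q>0,\ V\le V_1+3,\ \lambda_-/2\le\lambda\le2\lambda_+\}.$$

For small $c_1$ and large $N$, the number $\lambda_+$ is so small that $Q\subset K$ and $|U-V|\le1$ on $Q$. On $Q$, the radius $r$ is comparable to $\lambda^2/\gamma^2$, and $|\dot w|^2=\bar Rr(p^2+q^2)$. By (9), we can therefore choose $C_1$ so that $X\in Q$ implies (13).

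Initially $V<V_1$, and $X$ is interior to the compact set $Q$. Suppose that $X$ reaches $\partial Q$. Up to the first such time, (13) holds, and hence so does (11). There are three cases.

- If $V=V_1+3$, then $U$ has gained at least $1$ since the last time $V=V_1$.
- If $\lambda=2\lambda_+$, then $\log\lambda$ has gained $\log2$ since the last time $\lambda=\lambda_+$.
- If $\lambda=\lambda_-/2$, then $-\log\lambda$ has gained $\log2$ since the last time $\lambda=\lambda_-$.

Each case contradicts (14) and (15). ∎

## 7. Two convex counterexamples

The method starts from rest, so the objective itself must supply the angular momentum required by Proposition 6.2. We write $\mathbf n_h=\nabla h/|\nabla h|$.

### 7.1 A nearly isotropic objective

The following lemma is proved in Appendix A.

**Lemma 7.1.** *Let $\eta\in(0,1/2]$ and $w_*=(1/50,0)$. There is a function $B\in C_c^\infty(\mathbb R^2)$, vanishing for $|w|\le1/100$ and satisfying $\|\nabla^2B\|\le\eta/2$, with the following property. For $h_0=\frac12|w|^2+B$, the solution of*

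$$\ddot{\bar w}+\dot{\bar w}=-\mathbf n_{h_0}(\bar w),\qquad \bar w(0)=w_*,\quad \dot{\bar w}(0)=0,$$

*satisfies $0<|\bar w|<1/2$ for all $t\ge0$. For all large $t$, it has $\ell=\ell_0e^{-t}$ with $\ell_0>0$, and $E=O(e^{-2t/3})$.*

**Theorem 7.2.** *For every $\eta\in(0,1/2]$ there are $m_0,\zeta_0<1$ and $c,C>0$ with the following property. Let $m\in[m_0,1)$, $\zeta\in[\zeta_0,1)$ and $A\ge C\omega$. Then there is $f\in C^\infty(\mathbb R^3)$ with*

$$f(0)=0,\qquad\nabla f(0)=0,\qquad\|\nabla^2f-I\|\le\eta,$$

*such that the problem with $g=1-z$ lies in $\mathcal P_2$ and has the solution $x^\star=(0,0,1)$. There is also a ball of radius $cA$, lying within distance $C(1+A)$ of $x^\star$, such that every $y_0$ in it gives*

$$g(x_k),\,g(y_k)\le-1\ \text{ for all }k,\qquad \liminf_{k\to\infty}|x_k-x^\star|\ge cA/\omega .$$

*Proof.* Take $\kappa=\eta/10$, and take $h_0$ and $\bar w$ from Lemma 7.1. Choose $J$ so that $E<J\ell^{2/3}$ along $\bar w$ for all large $t$. Let $c_1,C_1$ be the constants of Proposition 6.2. Fix a large $t_1$ at which $\bar w$ also satisfies $E<c_1$ and $C_1E<1/100$. We will choose $N$ next, and then $m_0$, $\zeta_0$ and $C$.

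*Step 1: the objective.* Let $\chi$ be smooth, with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Put

$$h=h_0+\tfrac12r^2\chi(N^7r)\big(e^{2\psi}-1\big).$$

In the polar frame, the Hessian of the added term has radial entry $O(N^{-2})$, mixed entry $O(N^{-1})$ and tangential entry $\chi\psi''+O(N^{-2})$. Its gradient is $O(r/N)$. For large $N$, it follows that

$$\|\nabla^2h-I\|\le\eta,\qquad |w|/2\le|\nabla h|\le2|w|,\qquad \mathbf n_h=\mathbf n_{h_0}+O(1/N).$$

On $N^{-7}\le r\le1/100$ we have $h=\rho_N^2/2$, so $\mathbf n_h=\mathbf n_N$ there.

Let $\hat A=\gamma^{-2}\in[A/2,A]$, with $\gamma$ from Lemma 3.1, and define

$$f(w,z)=\hat A^2h(w/\hat A)+\tfrac12z^2 .$$

This function has the stated properties. From now on we measure lengths in units of $\hat A$. The objective is then a multiple of $h(w)+z^2/2$, the constraint is $z\ge1/\hat A$, and $\gamma=1$. Moreover, $t_*=-\log m\to0$ as $m\to1$.

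Take $m_0$ so close to $1$ that $9t_*\le N^{-7}$. By (4), the curve $x(t)=(w(t),z(t))$ satisfies $|y_k-x(t)|\le9t_*$ on $I_k$. Put

$$Z=N^5+2/\hat A,\qquad z_-=\frac{\zeta N^{-7}}{2\omega},\qquad z_+=\frac2\omega .$$

For $\zeta_0$ close to $1$ and $C$ large, we have $Z+4\le z_-/2$. Let $y_0$ be any point with $|y_0-(w_*,Z+3)|\le N^{-4}$.

*Step 2: the height.* Consider any interval $[0,t]$ on which

$$2N^{-7}\le|w|\le1/2. \tag{16}$$

At the corresponding iterates $y_k$, we have $N^{-7}/2\le|\nabla h|\le2$. By (5), the vertical component of $d_k$ is negative at heights above $z_+$. At heights in $(0,\frac34z_-]$, it has a positive lower bound independent of $k$.

This component is the derivative of $\hat z=z+\dot z$, and $\hat z$ differs from the height of $y_k$ by at most $2$. Hence $\hat z$ increases at a rate bounded below while $Z+1\le\hat z\le z_-/2$, and it decreases while $\hat z>z_++2$. Since $\hat z(0)\in[Z+2,Z+4]$, the heights of these $y_k$ remain in $[Z,z_++4]$.

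At these iterates, (5) now gives

$$-(1-\zeta)\big(1+2N^7(z_++4)\big)\le\Gamma\le2N^{-5}.$$

For fixed $N$, the left-hand side is $O(\omega)$. Also, $\mathbf n_h$ is Lipschitz on $N^{-7}\le|w|\le1$. For $m_0$ and $\zeta_0$ close enough to $1$, we conclude that

$$|\ddot w+\dot w+\mathbf n_h(w)|\le N^{-4}\quad\text{for as long as (16) holds.} \tag{17}$$

*Step 3: the rotation.* The field $\mathbf n_{h_0}$ is Lipschitz on a fixed neighborhood of $\bar w([0,t_1])$, and (16) holds in that neighborhood for large $N$. By (17) and Gronwall's inequality,

$$|w-\bar w|+|\dot w-\dot{\bar w}|=O(1/N)\quad\text{on }[0,t_1].$$

For large $N$, the initial conditions of Proposition 6.2 thus hold at $t_1$, with $2N^{-7}\le r_-$ and $r_+\le1/100$. Under (13), we therefore have (16) and $\mathbf n_h(w)=\mathbf n_N(w)$, so (17) is exactly (10). The proposition shows that (13), and hence (16), holds forever.

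By Step 2, every $y_k$ has height at least $Z$, and every $x_k$ has height at least $Z-1\ge2/\hat A$. Eventually $\hat z\ge z_-/2$, so the height of $x_k$ is eventually at least $z_-/2-3\ge z_-/4$.

In the original units, all heights are at least $2$, and eventually $|x_k-x^\star|\ge\hat Az_-/8$. ∎

**Remark 1.** The objective is a dilation of one function that depends only on $\eta$. For $\beta=(1-m)\log(1/m)$ we have $\hat A=1$. A single strongly convex problem then defeats all $m$ and $\zeta$ close to $1$, although $\beta\to0$ as $m\to1$.

### 7.2 A fixed problem on which the iterates diverge

When $A$ is large, the starting points of Theorem 7.2 have a large gap. The next example covers this range with a fixed start. It uses the growing height to switch off an initial sideways push.

**Theorem 7.3.** *There are constants $\zeta_0<1$ and $L_0,A_0,\beta_0>0$, a smooth convex problem in $\mathcal P_{L_0}$ with $n=3$ and $g=1-z$, and a start $y_0$, with the following property. If $\zeta\in[\zeta_0,1)$, $m\in[0,1)$ and*

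$$A_0(1-m)^2\le\beta\le\beta_0,$$

*then $g(x_k),g(y_k)\le-1$ for all $k$, and $f(y_k)\to+\infty$.*

*Proof.* Apply Proposition 6.2 with $\kappa=1/20$ and $J=10^4$, and set $A_0=\max\{2,6/c_1\}$. We choose $N$ large, and then $\beta_0$ and $1-\zeta_0$ small. In particular, $m\ge1/2$ and $\gamma^2\le\min\{1,c_1/3\}$.

With $\delta=N^{-5}$ and $u=-w_2-40(z-2)/\delta$, define

$$f=2\Big[S(z)+\delta N^{-7}S\big(N^7\rho_N(w)\big)+\frac{\delta}{100}\Psi(u)\Big],\qquad y_0=(1,0,2).$$

This function is convex and coercive. It is smooth because $S$ is constant near $0$, and its Hessian is bounded. On $\Omega$ we have $\partial_zf=2-0.8\,\Psi'(u)\ge1$.

*Step 1: monotone quantities.* For $z\ge1$ and $|w|\ge2N^{-7}$,

$$\nabla_wf=2\delta\Big(\nabla\rho_N-\frac{\Psi'(u)}{100}(0,1)\Big),\qquad \nabla\rho_N=\frac w{|w|}+O(1/N). \tag{18}$$

Thus $0.9\,\delta\le\tan\phi\le2\delta$. For $\zeta$ close to $1$, (5) shows that the vertical component of $d$ lies in $[\delta/4,2\delta]$, and its horizontal part is within $2\delta$ of $-\mathbf n$. It follows that $-81\le\langle\nabla u,d\rangle\le-9$.

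Suppose that the horizontal parts of $y_0,\dots,y_k$ have norm at least $2N^{-7}$. By (2) and induction, each of the steps from $y_j$ to $y_{j+1}$, $j\le k$, decreases $u$ and raises the height by at least $\beta\delta/4$. Also, $x_j$ is higher than $y_j$.

*Step 2: the interval $[0,1]$.* Lemma 3.1 gives $|w(t)-(1,0)|\le\beta+1/2$, $E\le3$ and $|y_k-x(t)|=O(\sqrt\beta)$. Hence Step 1 applies.

Along the curve, $u(0)\in[-81\beta,0]$, $\dot u(0)=0$ and $-81\le\ddot u+\gamma\dot u\le-9$. Since $\gamma\le1$,

$$-81\beta-41t^2\le u(t)\le-9(t-1+e^{-t}).$$

For small $\beta_0$, we get $\Psi'(u(y_k))=1/2$ whenever $I_k$ meets $[0,1/20]$, and $u(y_k)\le-1$ when $1\in I_k$.

By (18) and $w_1\ge1/3$,

$$\dot\ell+\gamma\ell\ge\frac{\Psi'(u(y_k))}{600}-O(1/N).$$

Since $\ell(0)=0$, integration gives $\ell(1)\ge1/(24000e)-O(1/N)\ge10^{-5}$. The initial conditions of Proposition 6.2 therefore hold at $t_1=1$, with $r_-\ge C_1^{-1}N^{-6}$.

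*Step 3: all later times.* Suppose that (13) holds on $[1,t]$. By (4), the horizontal part of each corresponding $y_k$ differs from $w$ by at most

$$3t_*\big(\sqrt{C_1/r_-}+2t_*/r_-\big)\,|w|.$$

The factor in front of $|w|$ tends to $0$ with $\beta_0$. So Step 1 still applies, $u(y_k)$ remains at most $-1$, and $\mathbf n=\mathbf n_N$ at these iterates.

The field $\mathbf n_N$ is smooth away from $0$ and homogeneous of degree zero. For small $\beta_0$, the left-hand side of (10) is thus at most $3\delta\le N^{-4}$.

By Proposition 6.2, (13) holds forever. Step 1 now shows that all heights are at least $2$ and tend to infinity. Since $f\ge2z$ on $\Omega$, the claim follows. ∎

## 8. Worst-case complexity

*Proof of Theorem 1.1.* The upper bound in (ii) is Theorem 5.1 with $\beta=\tau^2\omega/(3L)$, together with $L\Delta\ge1$.

For $\alpha>0$, replace $f(x),g(x),\beta,y_0$ by $f(\alpha x)/\alpha,\ g(\alpha x)/\alpha,\ \beta/\alpha,\ y_0/\alpha$. This maps $\mathcal P_L$ onto $\mathcal P_{\alpha L}$ and preserves $k^\sharp$, $L\beta$ and $L\Delta$. We may therefore assume $L=\max\{4,L_0\}$.

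For (i), let $LA\ge C\omega$. If $\beta\ge24\omega$, use Lemma 4.2. Otherwise,

$$\beta<24\omega,\qquad \tau^2=\beta/A<24L/C.$$

For $\zeta_0$ close to $1$ and $C$ large, we then have $\beta\le\beta_0$, and the hypotheses of Theorem 7.2 hold with $\eta=1/2$. If $A\ge A_0$, use Theorem 7.3. If $A<A_0$, use Theorem 7.2, where the gap is at most $|y_0|^2$.

In all three cases $k^\sharp=\infty$, and the gap is bounded by an absolute constant. This constant is at most $\Delta$ when $C$ is large, which proves (i).

For every remaining step length, $\beta<C\tau^2\omega/L$. Lemma 4.1 then gives

$$T(\beta)\ge\frac{\tau\Delta}{4\beta\omega}\ge\frac{L\Delta}{4C\tau\omega^2}.$$

Every example used has convex $f$, affine $g$ and $n\le3$. ∎

## 9. Discussion

The order $1/(1-\zeta)$, proved in [1] for the travel time of the flow, is also the exact worst-case order of the iteration count of the vanilla method. Constant momentum cannot lower it. Momentum multiplies the attainable speed by $1/(1-m)$, but it forces the step length down by the factor $(1-m)^2$.

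These are worst-case statements with very poor constants. The counterexamples of Section 7 need $m$ extremely close to $1$, so they do not predict failure at customary values and do not conflict with the experiments in [1]. Our results also do not cover the restart heuristic used there for sensor network localization. Whether restarts improve the order $1/(1-\zeta)$ on convex problems is left open.

## References

[1] L. Chen, K.-U. Bletzinger, N. R. Gauger and Y. Ye, *A gradient descent akin method for constrained optimization: algorithms and applications*, arXiv:2302.11898.

[2] L. Chen, W. Chen and K.-U. Bletzinger, *A gradient descent akin method for inequality constrained optimization*, arXiv:1902.04040.

[3] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. 26 (2016).

[4] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291.

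[5] M. Hernanz, *The optimal rate constant of heavy-ball momentum on smooth strongly convex functions*, arXiv:2611.12310.

[6] A. Gonon, A.-A. Muşat and N. Boumal, *Insights on Muon from simple quadratics*, arXiv:2602.11948.

[7] H. Attouch and G. Garrigos, *Multiobjective optimization: an inertial dynamical approach to Pareto optima*, arXiv:1506.02823.

[8] E. Ghadimi, H. R. Feyzmahdavian and M. Johansson, *Global convergence of the heavy-ball method for convex optimization*, European Control Conference, 2015.

[9] J. A. Sanders, F. Verhulst and J. Murdock, *Averaging Methods in Nonlinear Dynamical Systems*, 2nd ed., Springer, 2007.

[10] M. V. Berry and P. Shukla, *Classical dynamics with curl forces, and motion driven by time-dependent flux*, J. Phys. A 45 (2012).

## Appendix A. Proof of Lemma 7.1

Put $r_*=1/50$. For $B=0$, the solution is $(r(t),0)$ with $r(t)=r_*-(t-1+e^{-t})$, until it reaches the origin. Let $t_0$ be the time at which $r=r_*/2$. Since $\dot E=-|\dot w|^2$, we have $E(t_0)=r_*-2\varrho$ for some $\varrho\in(0,r_*/4]$.

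Choose a smooth $\varphi\ge0$, supported in the open disc of radius $\varrho$ about $w_*$, with $\varphi(w_*)>0$. Set $B=-\alpha w_2\varphi(w)$. Along the perturbed solution,

$$\frac d{dt}(e^t\ell)=\alpha e^t\,\frac{w\wedge\nabla(w_2\varphi)}{|\nabla h_0|}.$$

By continuous dependence on $\alpha$,

$$\lim_{\alpha\to0}\frac{e^{t_0}\ell(t_0)}{\alpha}=\int_0^{t_0}e^t\varphi(r(t),0)\,dt>0.$$

Fix $\alpha>0$ so small that $\|\nabla^2B\|\le\eta/2$, $\ell(t_0)>0$, $E(t_0)<r_*-\varrho$, and $0<|\bar w|<1/2$ on $[0,t_0]$.

In the disc $|w|<r_*-\varrho$, the force is $-w/|w|$. There $E$ is nonincreasing and $\dot\ell=-\ell$. Since $|w|\le E$, the solution remains in this disc after $t_0$. Since $|\dot w|\le1$, it satisfies $|w|\ge\ell>0$, and so it exists for all time.

It remains to bound $E$. For $t\ge t_0$, the function $\tilde E=E+\frac23\langle w,\dot w\rangle$ satisfies

$$\frac{d\tilde E}{dt}=-\frac23\tilde E-\frac29\langle w,\dot w\rangle,\qquad |\langle w,\dot w\rangle|\le E\sqrt{2E}\le E/5.$$

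Hence $E/2\le\tilde E\le2E$, and

$$\frac d{dt}\log\tilde E\le-\frac23+\sqrt E\le-\frac12 .$$

The second inequality shows that $\sqrt E$ is integrable. Integrating the first then gives $E=O(e^{-2t/3})$. ∎
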